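# Dense and Diverse Goal Coverage Within One Episode: An Approximation Scheme for Entropy and a Dichotomy

Claude

*Autonomous unpublished manuscript*

### Summary

A policy mixture can spread its marginal state distribution evenly over the goals while spending each episode at a single goal. Asking for diversity within the episode removes this defect but makes planning NP-hard. We show that return plus single-episode goal entropy can still be approximated to any fixed accuracy in polynomial time. We also determine which other diversity measures share this property.

### Contribution(s)

1. An approximation scheme for return plus single-episode entropy in any finite MDP, measured against all history-dependent policies.

   **Context:** Mutti et al. (2022) proved single-episode entropy maximization NP-hard and asked for tractable approaches. Approximation ratios for general submodular objectives are at least nearly logarithmic.

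2. One limit condition that decides whether a concave diversity measure has such a scheme.

   **Context:** The characterization applies whenever the limit exists. Its negative half assumes that NP has no randomized quasi-polynomial algorithms.

3. A polynomial-time algorithm whose policy remembers one past state and loses $O(\log(2+\mathrm{OPT}))$ entropy, with a lower bound of the same order.

   **Context:** Mixtures of stationary policies can lose almost all of the entropy. The computational lower bounds use goals shared by several states.

## Abstract

We study how to visit goals frequently and diversely within one episode. If $\hat d(g)$ is the fraction of the episode spent at goal $g$, the objective is the return plus $\mathbb E\sum_g\psi(\hat d(g))$ for a concave $\psi$. Let $\ell(x)=\psi(x)/x$. If $\ell(x\ln(1/x))/\ell(x)\to1$ as $x\to0$, we find in time $f(\varepsilon)\cdot\mathrm{poly}(\text{input})$ a policy that loses only an $\varepsilon$ fraction of the diversity term, plus $\varepsilon$. If this ratio stays bounded away from $1$, no such scheme exists under a standard complexity assumption. Shannon entropy and the Gini criterion are on the tractable side. For entropy we also show that the best additive loss attainable in polynomial time is $\Theta(\log\mathrm{OPT})$. The algorithm is a backward induction that solves one quadratic program per state.

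## 1 Introduction

Many tasks have a large set of acceptable outcomes, and an agent that reaches many of them is more useful than one that reaches a single one. Singh, Saket and Raghuveer (2025) formalize this as Multi Goal RL. Their algorithm, DDGC, learns a policy mixture $\bar\pi$ that maximizes

$$\mathcal Z(\bar\pi)=\sum_g\Big(d[\bar\pi](g)-\tfrac12 d[\bar\pi](g)^2\Big),$$

where $d[\bar\pi](g)$ is the marginal visitation probability of goal $g$. They evaluate diversity by the entropy and the Gini criterion of this marginal.

The marginal is an average over infinitely many episodes. A robot deployed once experiences only one of them. If each policy in a mixture stays at its own goal, the marginal is uniform and yet no episode is diverse. In some MDPs every mixture of stationary policies fails in essentially this way (Section 4.1).

We therefore measure diversity before averaging. With $\hat d(g)$ the fraction of one episode spent at $g$, our **objective** is

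$$J(\pi)+U_\psi(\pi),\qquad U_\psi(\pi)=\mathbb E_\pi\sum_g\psi(\hat d(g)),$$

where $J$ is the return. The choice $\psi(x)=x-x^2/2$ gives the single-episode form of $\mathcal Z$. The choice $\psi(x)=x\ln(1/x)$ gives the single-episode entropy, written $\mathrm{Ent}(\pi)$. Optimal policies now depend on the history, and maximizing $\mathrm{Ent}$ is NP-hard (Mutti et al., 2022). To our knowledge, no polynomial-time algorithm was known to obtain even a constant fraction of the optimal entropy.

**Our Contributions.** For entropy, we compute a policy $\sigma$ such that every policy $\pi$ satisfies

$$J(\sigma)+\mathrm{Ent}(\sigma)\ \ge\ J(\pi)+(1-\varepsilon)\,\mathrm{Ent}(\pi)-\varepsilon .$$

The running time is $f(\varepsilon)\cdot\mathrm{poly}(\text{input})$ (Theorem 3.6). In fixed polynomial time, the loss is at most $5\ln(1+\mathrm{Ent}(\pi))+16$ (Theorem 3.5). Under standard assumptions, the coefficient $5$ cannot be lowered below $1$, and $f$ must be doubly exponential, as ours is (Theorem 4.2).

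Theorems 3.6 and 4.2 also give the dichotomy for general $\psi$. The scheme extends to discounting and to unknown dynamics. It can replace the RL step of DDGC, so that $\mathcal Z$ and single-episode diversity are optimized together (Corollary 3.7).

### 1.1 Prior Works

**Objectives on the Marginal Distribution.** Hazan et al. (2019), Zahavy et al. (2021), Tiapkin et al. (2023) and Singh et al. (2025) optimize concave functions of the marginal. These are convex problems. By Jensen's inequality, their values only bound our objective from above.

**Single-Trial Reinforcement Learning.** Mutti et al. (2022, 2023) show that single-trial objectives require history dependence and are hard to optimize exactly. Santos et al. (2025) apply tree search to an MDP whose state contains the visit frequencies. Jain et al. (2023) maximize single-episode entropy using predecessor and successor representations. These works give no polynomial-time approximation guarantee.

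**Submodular Reinforcement Learning.** Prajapat et al. (2024) and De Santi et al. (2024) give guarantees that depend on curvature. For general monotone submodular rewards and horizon $H$, Rohwedder and Zenklusen (2026) obtain a logarithmic ratio in quasi-polynomial time and $O(H^\varepsilon)$ in polynomial time. Rohwedder (2026) obtains a subpolynomial ratio for deterministic dynamics; see also arXiv:2612.31745. At this generality a nearly logarithmic ratio is unavoidable (Chekuri and Pál, 2005). Entropy is at most $\ln H$, so such a ratio says little about it.

**Other Related Works.** We use several known tools.

- Our vectors of expected future visits are successor representations (Dayan, 1993).
- The penalty on them is a weighted Gini term, as in Singh et al. (2025), imposed at every state.
- Lemma 3.3 uses the dyadic decomposition from the classical Rademacher–Menshov inequality.
- The hashing step follows the idea of color-coding (Alon et al., 1995).
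- The reduction from Group Steiner Tree follows Chekuri and Pál (2005).

## 2 Preliminaries

**MDP.** The states are divided into layers $\mathcal S_0,\dots,\mathcal S_H$, with $H\ge2$. An episode starts at $s_0\sim\rho_0$ in $\mathcal S_0$. At each time $t<H$, an action $a_t\in\mathcal A$ leads to a state $s_{t+1}\sim P(\cdot\mid s_t,a_t)$ in the next layer. Any finite-horizon MDP takes this form once the time is attached to the state. All data are finite and rational, and "polynomial" refers to their bit length.

**Return.** We write $J(\pi)=\mathbb E_\pi\sum_{t<H}r(s_t,a_t)$. Rewards may have any sign.

**Goals.** A map $h:\mathcal S^+\to\mathcal G$ assigns a goal to each goal state. Several states may share a goal, so goals can be regions or cells of a discretization. The frequency of $g$ in an episode is

$$\hat d(g)=\tfrac1H\big|\{t<H:\ s_t\in\mathcal S^+,\ h(s_t)=g\}\big|,$$

and $d[\pi](g)=\mathbb E_\pi\hat d(g)$. In the problem of Mutti et al. (2022), all states are goal states and $h$ forgets the time.

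**Policies.** A policy may be randomized and may depend on the whole history. In particular, a policy mixture is a policy.

### 2.1 Optimization Objective

Throughout, $\psi:[0,1]\to[0,\infty)$ is a fixed continuous concave function with $\psi(0)=0$. We assume that it is not identically zero and is differentiable on $(0,1]$. We also assume that $\psi$ and $\psi'$ can be evaluated to any number of bits in polynomial time.

An *approximation scheme* for $\psi$ computes, for each fixed $\varepsilon\in(0,1)$ and in polynomial time, a policy $\sigma$ with

$$J(\sigma)+U_\psi(\sigma)\ \ge\ J(\pi)+(1-\varepsilon)U_\psi(\pi)-\varepsilon\qquad\text{for every policy }\pi. \tag{1}$$

The value per unit of frequency, $\ell(x)=\psi(x)/x$, is positive and nonincreasing on $(0,1)$. For $x<1/e$, define

$$\kappa(x)=\frac{\ell(x\ln(1/x))}{\ell(x)}\in(0,1].$$

This is the share of value that a visit keeps when a rare goal becomes logarithmically more frequent. As $x\to0$, $\kappa(x)$ tends to $1$ for entropy and for $x-x^2/2$. It tends to $0$ for $\psi(x)=x^q$ with $0<q<1$.

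**Lemma 2.1.** (proved in Supplementary A) *If $\kappa(x)\to1$ as $x\to0$, then $\psi'\big(cx\log_2^3(2/x)\big)/\ell(x)\to1$ for every constant $c>0$.*

## 3 Algorithm

The basic algorithm takes a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We assume that $\varphi'$ exists on $(0,\infty)$ and can be evaluated efficiently. The algorithm also takes rational parameters $\theta\in(0,1/2]$ and $\zeta\in(0,1]$.

Put $L=\lceil\log_2H\rceil$. For each *class* $j\in\{1,\dots,L+1\}$, define a capacity $C_j$ and choose a rational prize $b_j\ge0$ with

$$C_j=\frac{132\,j^3\,2^{-j}}{\theta^2},\qquad \varphi'(52C_j)-\frac\zeta2\le b_j\le\varphi'(52C_j).$$

For vectors indexed by the pairs $(g,j)$, define

$$b\cdot X=\sum_{g,j}b_jX(g,j),\qquad \langle X,Y\rangle=\sum_{g,j}\frac{b_j}{C_j}X(g,j)Y(g,j),\qquad \|X\|^2=\langle X,X\rangle .$$

**Claims.** A visit to a goal may be claimed in one class. The set $E(v)$ of claims for a state $v$ contains the zero vector. If $v\in\mathcal S^+$, it also contains the vectors $\frac1H\mathbf 1_{(h(v),j)}$ for all classes $j$. Claims are bookkeeping and do not affect the MDP. If $X$ is the sum of an episode's claims, then $b\cdot X-\|X\|^2$ will be a lower bound on its diversity.

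**Moves.** A *move* from $v\in\mathcal S_t$ follows a policy from $v$, stops at a state $w$ in a later layer, and then picks a claim $e\in E(v)$. The states strictly between $v$ and $w$ are not claimed.

Let $x(s,a)$ be the probability that the move takes action $a$ in $s$. Let $y(w,e)$ be the probability that it ends with $(w,e)$. Then

$$x,y\ge0,\qquad \sum_ax(v,a)=1,\qquad \sum_ax(w,a)+\sum_ey(w,e)=\sum_{s,a}x(s,a)P(w\mid s,a) \tag{2}$$

for every $w$ in a layer after $t$. Here $x$ is supported on $v$ and the layers $t+1,\dots,H-1$. Conversely, induction on the layers shows that any solution of (2) is realized by acting and stopping in proportion to $x$ and $y$.

Given a number $W_w$ and a vector $\mu_w$ for each later state $w$, define the linear functions

$$\mu(x,y)=\sum_{w,e}y(w,e)\,(e+\mu_w),$$

$$W(x,y)=\sum_{s,a}x(s,a)r(s,a)+\sum_{w,e}y(w,e)\Big(b\cdot e-\|e\|^2-2\langle e,\mu_w\rangle+W_w\Big).$$

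> **Algorithm 1: Checkpoint Planning**
>
> **Input:** the MDP, $\varphi$, $\theta$, $\zeta$.
>
> **Initialize:** $W_w=0$ and $\mu_w=0$ for $w\in\mathcal S_H$, and $\xi=\zeta\big/\big(2H(1+8\sum_{g,j}b_j/C_j)\big)$.
>
> 1. For $t=H-1,\dots,0$ and each $v\in\mathcal S_t$:
>    - Find and store a move $(x,y)$ that maximizes $W(x,y)-\|\mu(x,y)\|^2$ subject to (2).
>    - Let $W_v$ be $W(x,y)$ rounded down to a multiple of $\xi$.
>    - Let $\mu_v$ be $\mu(x,y)$ with each coordinate rounded up to a multiple of $\xi$.
> 2. Put $\Phi_v=W_v-\|\mu_v\|^2$ for all $v$, and $\Phi=\sum_v\rho_0(v)\Phi_v$.
> 3. Let $\sigma$ run the stored move of $s_0$, then the stored move of the state where it stops, and so on.
> 4. **Return** $\sigma$ and $\Phi$.

Each maximization is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979). Rounding keeps all bit lengths polynomial. The policy $\sigma$ remembers only its *checkpoint*, the state where the current move began.

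The plan from a state ignores the past, so it might return to goals that were just visited. Suppose that it does so at many states of a diverse episode. Then $\mu_{s_t}$ must change quickly along that episode. But the penalty $\|\mu\|^2$ rewards mixing different futures, so quick change forces $\Phi$ to be large. The next three lemmas make this precise.

**Lemma 3.1.** (proved in Supplementary B) $J(\sigma)+U_\varphi(\sigma)\ge\Phi$.

**Lemma 3.2.** (proved in Supplementary B) *Let any move from $v$ collect reward $R$ and end with $(w,e)$. Then*

$$\Phi_v+\frac{\zeta}{2H}\ \ge\ \mathbb E\Big[R+b\cdot e-2\|e\|^2-4\langle e,\mu_w\rangle+\|e+\mu_w-\mu_v\|^2+\Phi_w\Big].$$

For a completed episode, define the *hindsight claims* $e_0,\dots,e_{H-1}$ as follows. A visit to $g$ is claimed in class $\lfloor\log_2(2/\hat d(g))\rfloor$, and $e_t=0$ at non-goal states. Put $m_t=\mu_{s_t}$ for $t<H$ and $m_t=0$ for $t\ge H$. For $k=1,\dots,L$, let

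$$Q_k=\sum_{i=0}^{2^k-1}\big\|m_{i2^{L-k}}-m_{(i+1)2^{L-k}}\big\|^2 .$$

**Lemma 3.3.** (proved in Supplementary C) *For every episode, with $X=\sum_te_t$,*

$$2\sum_t\|e_t\|^2+4\sum_t\langle e_t,m_{t+1}\rangle\ \le\ \theta\,b\cdot X+\sum_{k=1}^L\frac{\theta\,Q_k}{k(k+1)} .$$

**Theorem 3.4.** *Let $\Lambda(x)=7000\,\theta^{-2}\log_2^3(2/x)$. For every policy $\pi$, the output of Algorithm 1 satisfies*

$$J(\sigma)+U_\varphi(\sigma)\ \ge\ \Phi\ \ge\ J(\pi)+(1-2\theta)\,\mathbb E_\pi\sum_{g:\hat d(g)>0}\hat d(g)\,\varphi'\big(\Lambda(\hat d(g))\,\hat d(g)\big)-\zeta .$$

*Proof.* The first inequality is Lemma 3.1. For the second, put $G=\Phi+\zeta/2-J(\pi)$. Given a history of $\pi$ that ends at $v$, continuing $\pi$ for a fixed number of steps is a move from $v$. We apply Lemma 3.2 to such moves in two ways.

First fix $k$. Stop at each multiple of $2^{L-k}$ and at time $H$, and claim nothing. Summing over these at most $H$ moves gives

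$$\mathbb E_\pi Q_k\le G. \tag{3}$$

In particular, $G\ge0$.

Second, stop after every step. Pick the claim $e\in E(s_t)$ that maximizes $b\cdot e-2\|e\|^2-4\langle e,m_{t+1}\rangle$. This is a valid move, because the choice depends only on $s_t$ and $s_{t+1}$. On every episode, this maximum is at least the value at the hindsight claim $e_t$. Drop the nonnegative square in Lemma 3.2 and sum over $t$. By Lemma 3.3 and (3),

$$G\ \ge\ \mathbb E_\pi\Big[b\cdot X-2\sum_t\|e_t\|^2-4\sum_t\langle e_t,m_{t+1}\rangle\Big]\ \ge\ (1-\theta)\,\mathbb E_\pi[b\cdot X]-\theta G .$$

Hence $G\ge(1-2\theta)\,\mathbb E_\pi[b\cdot X]$.

A goal of frequency $x$ and class $j$ has $2^{-j}<x$ and $j\le\log_2(2/x)$. Thus $52C_j\le\Lambda(x)x$, and so $b_j\ge\varphi'(\Lambda(x)x)-\zeta/2$. The frequencies sum to at most $1$, and the theorem follows. ∎

The algorithm therefore competes with any policy once each frequency $x$ is inflated by the factor $\Lambda(x)$. This factor does not depend on the horizon or the size of the MDP. For entropy it costs only an additive $\ln\Lambda(x)$.

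**Theorem 3.5.** *A deterministic polynomial-time algorithm returns a policy $\sigma$ that remembers one past state and satisfies, for every policy $\pi$,*

$$J(\sigma)+\mathrm{Ent}(\sigma)\ \ge\ J(\pi)+\mathrm{Ent}(\pi)-5\ln(1+\mathrm{Ent}(\pi))-16 .$$

*Proof.* Let $\varphi(x)=x\ln(e/x)$ for $x\le1$ and $\varphi(x)=1$ for $x>1$. Then $U_\varphi\le\mathrm{Ent}+1$ and $\varphi'(x)\ge\ln(1/x)$. Run Algorithm 1 with $\zeta=1/2$ and $\theta=1/m$, for each $m=2,\dots,\lceil\ln H\rceil+2$. Keep the run with the largest $\Phi$.

Let $u=\mathrm{Ent}(\pi)\le\ln H$, and consider $m=\lceil u\rceil+2\le3(1+u)$. Jensen's inequality gives

$$\mathbb E_\pi\sum_g\hat d(g)\ln\Lambda(\hat d(g))\le\ln(7000m^2)+3\ln\Big(1+\frac u{\ln2}\Big)\le5\ln(1+u)+12.5 .$$

Also $2\theta u\le2$. By Theorem 3.4, $\Phi\ge J(\pi)+u-5\ln(1+u)-15$. Replacing $U_\varphi(\sigma)$ by $\mathrm{Ent}(\sigma)$ costs at most $1$. ∎

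Inflation matters in relative terms only for frequent goals. An episode has few of these, so they can be handled by adding a bounded number of counters to the state.

**Theorem 3.6.** (proved in Supplementary D) *If $\kappa(x)\to1$ as $x\to0$, a deterministic algorithm computes a finite-memory policy satisfying (1) in time $f_\psi(\varepsilon)\cdot\mathrm{poly}(\text{input})$. For entropy, $f_\psi(\varepsilon)=\exp\exp O(\varepsilon^{-1}\ln(2/\varepsilon))$. For $\psi(x)=x-x^2/2$, $f_\psi(\varepsilon)=\exp\mathrm{poly}(1/\varepsilon)$.*

**Corollary 3.7.** (proved in Supplementary E) *Suppose that $\kappa(x)\to1$, and fix $\varepsilon$.*

1. ***Discounting.*** *In an infinite-horizon MDP with $|r|\le1$, give step $t$ the weight $(1-\gamma)\gamma^t$ in both $\hat d$ and $J$. Then (1) is attainable in time polynomial in the input and $1/(1-\gamma)$.*
2. ***Unknown dynamics.*** *Let $|r|\le1/H$. Suppose that $P$ and $\rho_0$ are unknown and that a state's goal is revealed only on a visit. Then (1) is attainable with probability $1-\delta$, using time and episodes polynomial in $|\mathcal S|,|\mathcal A|,H$ and $\ln(1/\delta)$.*
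3. ***Marginal coverage.*** *For $\beta\ge1$, $O(\beta/\varepsilon)$ calls to the scheme give a mixture $\bar\sigma$ with $\beta\mathcal Z(\bar\sigma)+U_\psi(\bar\sigma)\ge\beta\mathcal Z(\pi)+(1-\varepsilon)U_\psi(\pi)-3\varepsilon$ for every $\pi$.*

## 4 Hard Instances

### 4.1 A Controlled Synthetic Environment

Consider a star with $n\ge2$ corridors, each with $n^2$ edges and its own goal at the tip. The agent starts at the center. At each step it moves to a neighbor or stays in place. The horizon is $H=2n^4$.

**Proposition 4.1.** (proved in Supplementary F) *Some policy has $\mathrm{Ent}\ge\ln n-1$. Every mixture of stationary Markov policies has $\mathrm{Ent}<2$.*

Thus a method that outputs such mixtures can miss almost all of the available entropy, whatever rewards it uses. Theorem 3.5 obtains $\ln n-O(\ln\ln n)$ here.

### 4.2 Computational Lower Bounds

In the following statements, running time includes executing the returned policy. We write $\mathrm{OPT}=\max_\pi\mathrm{Ent}(\pi)$.

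**Theorem 4.2.** (proved in Supplementary G) *The following hold even for deterministic MDPs with $r=0$. Parts 1 and 2 assume that NP has no bounded-error algorithms running in time $n^{\mathrm{polylog}\,n}$.*

1. *If $\limsup_{x\to0}\kappa(x)<1$, then $\psi$ has no approximation scheme.*
2. *For any constants $a<1$ and $c$, no polynomial-time algorithm guarantees $\mathrm{Ent}(\sigma)\ge\mathrm{OPT}-a\ln(1+\mathrm{OPT})-c$.*
3. *Under the randomized Exponential Time Hypothesis, no scheme for entropy runs in time $2^{2^{o(1/\varepsilon)}}\mathrm{poly}(\text{input})$.*

Part 1 and Theorem 3.6 give the dichotomy: **when $\lim_{x\to0}\kappa(x)$ exists, $\psi$ has an approximation scheme exactly when this limit is $1$.**

## 5 Conclusion

Return and goal entropy within one episode can be optimized to any fixed accuracy in polynomial time. One remembered state already gives the best possible order of additive loss. For other concave measures, tractability depends on whether a logarithmic increase in a rare goal's frequency changes the value of a visit.

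Several questions remain. The best coefficient of $\ln\mathrm{OPT}$ lies between $1$ and $5$. The lower bounds use goal regions, so the problem may be easier when each goal is one state of a time-homogeneous MDP. Our algorithms are tabular and their constants are large. We have not addressed function approximation or run experiments.

# Supplementary Materials

## A Proof of Lemma 2.1

Let $z$ be the result of applying the map $x\mapsto x\ln(1/x)$ four times to $x$. As $x\to0$, we have $z\sim x\ln^4(1/x)$. The ratio $\ell(z)/\ell(x)$ is a product of four values of $\kappa$ at points tending to $0$, so it tends to $1$.

Let $y=cx\log_2^3(2/x)$. For small $x$ we have $x<y<z$, and $y/z\to0$. By concavity,

$$\ell(x)\ \ge\ \psi'(y)\ \ge\ \frac{\psi(z)-\psi(y)}{z-y}\ \ge\ \frac{z\ell(z)-y\ell(x)}{z-y}.$$

After division by $\ell(x)$, the right side tends to $1$. ∎

## B Proofs of Lemmas 3.1 and 3.2

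**Lemma 3.1.** Run $\sigma$ from checkpoint $v$ to the end of the episode. Let $R_v$ be its total reward and $X_v$ the sum of its claims. We show by backward induction that

$$\mathbb EX_v\le\mu_v\ \text{coordinatewise},\qquad \mathbb E\big[R_v+b\cdot X_v-\|X_v\|^2\big]\ge W_v. \tag{4}$$

Both statements hold on the last layer. Otherwise, condition on the first move ending with $(w,e)$. The rest of the run is a fresh run from $w$, so $X_v=e+X_w$ and

$$\|X_v\|^2=\|e\|^2+2\langle e,X_w\rangle+\|X_w\|^2 .$$

Since $e\ge0$, the induction hypothesis gives $\mathbb E\langle e,X_w\rangle\le\langle e,\mu_w\rangle$. Averaging over $(w,e)$ proves (4) with $\mu(x,y)$ and $W(x,y)$ on the right. The directions of rounding preserve both inequalities.

Next fix an episode with claim sum $X$, and a goal $g$. Each visit is claimed at most once, so $\sum_jX(g,j)\le\hat d(g)$. Put $z_j=\min\{X(g,j),C_j\}$ and $Z_j=\sum_{i\ge j}z_i$. Then

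$$Z_j\le\sum_{i\ge j}C_i\le C_j\sum_{u\ge0}(1+u)^32^{-u}=52C_j .$$

By concavity, $\varphi(Z_j)-\varphi(Z_{j+1})\ge b_jz_j$. Also $X(g,j)-X(g,j)^2/C_j\le z_j$. Therefore

$$\sum_jb_j\Big(X(g,j)-\frac{X(g,j)^2}{C_j}\Big)\le\varphi(Z_1)\le\varphi(\hat d(g)).$$

Sum over $g$ and use (4). This gives $J(\sigma)+U_\varphi(\sigma)\ge\sum_v\rho_0(v)W_v\ge\Phi$. ∎

**Lemma 3.2.** Let $(W^\circ,\mu^\circ)$ be the optimal pair at $v$ before rounding. Let $(W',\mu')$ be the pair of the given move. The set of attainable pairs is convex, so first-order optimality gives

$$W^\circ-2\|\mu^\circ\|^2+2\langle\mu^\circ,\mu'\rangle\ \ge\ W' .$$

Each layer adds at most $1/H+\xi\le2/H$ to a coordinate of $\mu$, so all coordinates lie in $[0,2]$. Rounding therefore lowers the left side by at most $\xi(1+8\sum_{g,j}b_j/C_j)=\zeta/(2H)$. Hence

$$\Phi_v+\frac\zeta{2H}\ \ge\ W'-2\langle\mu_v,\mu'\rangle+\|\mu_v\|^2\ =\ W'+\mathbb E\big[\|e+\mu_w-\mu_v\|^2-\|e+\mu_w\|^2\big],$$

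where we used $\mu'=\mathbb E[e+\mu_w]$. Substitute

$$W'=\mathbb E\big[R+b\cdot e-\|e\|^2-2\langle e,\mu_w\rangle+\Phi_w+\|\mu_w\|^2\big]$$

and expand $\|e+\mu_w\|^2$ to obtain the lemma. ∎

## C Proof of Lemma 3.3

Put $e_t=0$ for $t\ge H$. Let $\mathcal D_k$ be the partition of $[0,2^L)$ into $2^k$ equal intervals. For $I=[p,q)$, let $X_I=\sum_{t\in I}e_t$ and $\Delta_I=m_p-m_q$. Call $I\in\mathcal D_k$ *left* if it is the first half of an interval of $\mathcal D_{k-1}$. In that case let $I^+$ be the second half.

The interval $[t+1,2^L)$ is the disjoint union of the intervals $I^+$ over all left $I$ that contain $t$. Since $m_{2^L}=0$, the vector $m_{t+1}$ is the sum of the corresponding $\Delta_{I^+}$. With $\theta_k=\theta/(k(k+1))$, we obtain

$$4\sum_t\langle e_t,m_{t+1}\rangle=\sum_{k=1}^L\ \sum_{I\in\mathcal D_k\text{ left}}4\langle X_I,\Delta_{I^+}\rangle\ \le\ \sum_{k=1}^L\Big(\theta_kQ_k+\frac4{\theta_k}\sum_{I\in\mathcal D_k}\|X_I\|^2\Big).$$

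It remains to prove

$$2\sum_t\|e_t\|^2+\sum_{k=1}^L\frac4{\theta_k}\sum_{I\in\mathcal D_k}\|X_I\|^2\ \le\ \theta\,b\cdot X. \tag{5}$$

Fix a coordinate $(g,j)$ with $x=X(g,j)>0$. By the definition of the hindsight claims, $x=\hat d(g)\le2^{1-j}$. For $I\in\mathcal D_k$ we also have $X_I(g,j)\le2^{L-k}/H\le2^{1-k}$. Thus

$$\sum_te_t(g,j)^2\le2^{1-j}x,\qquad \sum_{I\in\mathcal D_k}X_I(g,j)^2\le2x\min\{2^{-j},2^{-k}\}.$$

Splitting the next sum at $k=j$ gives

$$\sum_{k\ge1}k(k+1)\min\{2^{-j},2^{-k}\}=2^{-j}\Big(\frac{j(j+1)(j+2)}3+j^2+5j+8\Big)\le16j^32^{-j}.$$

So this coordinate contributes at most

$$\frac{b_j}{C_j}\,x\,2^{-j}\Big(4+\frac{128j^3}{\theta}\Big)\le\theta\,b_jx$$

to the left side of (5). Summing over the coordinates proves (5). ∎

## D Proof of Theorem 3.6

We may assume that $\varepsilon$ is rational. Put $\theta=\zeta=\varepsilon/7$. By Lemma 2.1 and continuity, there is a rational $\tau\in(0,1/2]$ with $\psi(\tau)\le\min\{1,\psi(1/2)\}$ such that

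$$\Lambda(x)x\le1\quad\text{and}\quad\psi'(\Lambda(x)x)\ge(1-\theta)\ell(x)\qquad\text{for all }0<x\le\tau. \tag{6}$$

The number $\tau$ depends only on $\psi$ and $\varepsilon$. Let $a=\psi'(\tau)$. By (6), $a\ge(1-\theta)\ell(\tau)>0$. Split $\psi=\varphi+\chi$, where

$$\varphi(x)=\psi(\min\{x,\tau\})-a\min\{x,\tau\}.$$

On $(0,1]$ we have $\varphi'=\max\{\psi'-a,0\}$ and $\chi'=\min\{\psi',a\}$. So $\varphi$ is a valid input to Algorithm 1. The function $\chi$ is concave, vanishes at $0$, and is linear on $[0,\tau]$. It is $\Gamma$-Lipschitz with $\Gamma=\max\{a,|\psi'(1)|\}$.

**Step 1: the part $\varphi$.** We claim that every episode satisfies

$$\sum_{g:\hat d(g)>0}\Big[\varphi(\hat d(g))-(1-2\theta)\,\hat d(g)\,\varphi'\big(\Lambda(\hat d(g))\hat d(g)\big)\Big]\le3\theta\sum_g\psi(\hat d(g))+\theta. \tag{7}$$

Consider the term of a goal with frequency $x$.

- If $x\le\tau$, then (6) gives $x\varphi'(\Lambda(x)x)\ge\varphi(x)-\theta\psi(x)$. Concavity gives $x\varphi'(\Lambda(x)x)\le\varphi(x)\le\psi(x)$. So the term is at most $3\theta\psi(x)$.
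- If $\tau<x\le1/2$, the term is at most $\varphi(x)=\psi(\tau)-a\tau\le\theta\psi(\tau)\le\theta\psi(x)$.
- If $x>1/2$, the term is at most $\theta\psi(\tau)\le\theta$. There is at most one such goal.

This proves (7).

**Step 2: hashing the goals.** Let $B=\lceil2\Gamma/(\tau\theta)\rceil$. Take a family of maps $\omega:\mathcal G\to\{1,\dots,B\}$ in which any two distinct goals collide with probability at most $1/B$. Carter and Wegman (1979) construct such a family of size polynomial in $|\mathcal G|$ and $B$.

Let $D_i=\sum_{g:\omega(g)=i}\hat d(g)$ and $\lambda(x)=\chi(x)/x$. Then

$$\sum_g\chi(\hat d(g))-\sum_i\chi(D_i)=\sum_{g:\hat d(g)>0}\hat d(g)\big(\lambda(\hat d(g))-\lambda(D_{\omega(g)})\big). \tag{8}$$

The function $\lambda$ is nonincreasing, so (8) is nonnegative for every $\omega$ and every episode. Moreover, $\lambda$ is constant on $(0,\tau]$ and satisfies $|\lambda'|\le2\Gamma/\tau$ elsewhere. For a fixed episode, $\mathbb E_\omega[D_{\omega(g)}-\hat d(g)]\le1/B$. So the average of (8) over $\omega$ is at most $\theta$.

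**Step 3: counters.** Let $M=\min\{H,\lceil(\Gamma B/\theta)^2\rceil\}$. For a given $\omega$, add counters $Y_1,\dots,Y_B\in\{0,\dots,M\}$ to the state, initially zero. On leaving a state with goal $g$, counter $Y_{\omega(g)}$ increases by one with probability $M/H$, unless it already equals $M$.

If $M=H$, then $Y_i/M=D_i$. Otherwise, ignore the cap for a moment. Under any policy, $Y_i-MD_i$ is a sum of martingale differences with total variance at most $M$. The cap can only reduce the error, since $D_i\le1$. Hence $\mathbb E|Y_i/M-D_i|\le M^{-1/2}$.

Pay the terminal reward $\sum_i\chi(Y_i/M)$, rounded to accuracy $\theta$. Its conditional expectation can be included in the last step's reward. Under every policy,

$$\Big|\mathbb E[\text{terminal reward}]-\mathbb E\sum_i\chi(D_i)\Big|\le2\theta. \tag{9}$$

**Step 4: the scheme.** For each $\omega$, run Algorithm 1 with $\varphi$ on the enlarged MDP. Return the policy $\sigma$ with the largest $\Phi$. It acts in the original MDP by simulating the counters.

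Lemma 3.1, (9), and the nonnegativity of (8) give

$$J(\sigma)+U_\psi(\sigma)\ge\Phi-2\theta .$$

Any policy $\pi$ can be run in the enlarged MDP by ignoring the counters. Apply Theorem 3.4 to it and average over $\omega$. By (7), (8) and (9),

$$\Phi\ \ge\ J(\pi)+\big(U_\chi(\pi)-3\theta\big)+\big(U_\varphi(\pi)-3\theta U_\psi(\pi)-\theta\big)-\theta .$$

Together these yield $J(\sigma)+U_\psi(\sigma)\ge J(\pi)+(1-3\theta)U_\psi(\pi)-7\theta$, which implies (1).

The state space grows by the factor $(M+1)^B$, which is bounded in terms of $\psi$ and $\varepsilon$. For entropy, (6) holds once $1+\ln\Lambda(x)\le\theta\ln(1/x)$, so we may take $\ln(1/\tau)=O(\varepsilon^{-1}\ln(2/\varepsilon))$. For $\psi(x)=x-x^2/2$, it holds once $\Lambda(x)x\le\theta$, so we may take $1/\tau=\mathrm{poly}(1/\varepsilon)$. These choices give the stated running times. ∎

## E Proof of Corollary 3.7

Since $\kappa\to1$, we have $\ell(x)\le2\ell(4x)$ for all small $x$. Hence $\psi(x)=O(\sqrt x)$. Concavity gives $u\psi'(1)\le\psi(x+u)-\psi(x)\le\psi(u)$. So there is a constant $c$ with $|\psi(x+u)-\psi(x)|\le c\sqrt u$.

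**1.** Let $w_t=(1-\gamma)\gamma^t$ and $n_t=\lfloor Hw_t\rfloor$. Build a horizon-$H$ MDP that repeats the state of step $t$ for $n_t$ steps and weights its reward by $n_t/H$. Drop the final steps with $n_t=0$, and pad with non-goal states.

The weight errors $u_t=w_t-n_t/H$ satisfy $0\le u_t\le\min\{w_t,1/H\}$. So the objective of any episode changes by at most

$$(c+1)\sum_t\sqrt{u_t}\ \le\ (c+1)H^{-1/4}\sum_t\gamma^{t/4}\ \le\ \frac{4(c+1)}{(1-\gamma)H^{1/4}} .$$

Choose $H$ to make this at most $\varepsilon/4$, and apply Theorem 3.6 with $\varepsilon/2$.

**2.** We use the exploration argument of Kearns and Singh (2002). Treat $\rho_0$ as a transition from a dummy state, and fix $\eta>0$. Call a state-action pair *known* after $m$ visits, and estimate its transition from those samples. Complete the model arbitrarily elsewhere. For

$$m=O\big(H^2\eta^{-2}(|\mathcal S|+\ln(|\mathcal S||\mathcal A|/\delta))\big),$$

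all estimates have total variation error at most $\eta/(H+1)$, with probability $1-\delta/2$. On this event, a real and a model episode of any policy can be coupled to agree until an unknown pair is used, except with probability $\eta$.

Compute the policy that maximizes the model probability of using an unknown pair. If this probability exceeds $2\eta$, run the policy and repeat. Each such run uses an unknown pair with probability at least $\eta$, which can happen only $O(m|\mathcal S||\mathcal A|)$ times. By a Chernoff bound, the process stops within $O((m|\mathcal S||\mathcal A|+\ln(1/\delta))/\eta)$ episodes, with probability $1-\delta/2$.

At that point, the two episodes of any policy coincide and use only known pairs with probability at least $1-3\eta$. The objective of an episode has absolute value at most $1+c\sqrt H$. Take $\eta=\varepsilon/(24(1+c\sqrt H))$, and apply Theorem 3.6 to the model with $\varepsilon/2$.

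**3.** Use the Frank–Wolfe update of DDGC, $\bar\sigma_k=(1-\lambda_k)\bar\sigma_{k-1}+\lambda_k\sigma_k$ with $\lambda_k=2/(k+1)$. Obtain $\sigma_k$ from Theorem 3.6 with reward $\beta(1-d[\bar\sigma_{k-1}](g))/H$ at goal $g$, rounded to accuracy $\varepsilon/(2H)$, and reward zero elsewhere. The marginals of these finite-memory policies can be computed exactly. Put

$$\Delta_k=\beta\mathcal Z(\pi)+(1-\varepsilon)U_\psi(\pi)-2\varepsilon-\beta\mathcal Z(\bar\sigma_k)-U_\psi(\bar\sigma_k).$$

The function $U_\psi$ is linear in the mixture. By (1) and the concavity of $\mathcal Z$, the first-order gain of update $k$ is at least $\lambda_k\Delta_{k-1}$. The second-order loss is at most $\beta\lambda_k^2$. Thus $\Delta_k\le(1-\lambda_k)\Delta_{k-1}+\beta\lambda_k^2$. Multiplying by $k(k+1)$ and summing gives $\Delta_K\le4\beta/(K+1)$. Take $K=\lceil4\beta/\varepsilon\rceil$. ∎

## F Proof of Proposition 4.1

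Devote $H/n$ steps to each corridor: walk out, wait at the tip, and walk back. Every goal then has frequency between $(1-1/n)/n$ and $1/n$. The entropy is at least $(1-1/n)\ln n\ge\ln n-1$.

Now fix a stationary Markov policy. Ignore the horizon, and kill the walk with probability $1/H$ before each transition. In one corridor, number the vertices $0,\dots,m$ from the center, where $m=n^2$. Let $p_j$ be the probability of reaching $j$ from $j-1$ before being killed. Let $q_j$ be the same probability from $j$ to $j-1$.

The walk reaches the tip and then returns to the center with probability $R=\prod_jp_jq_j$. Suppose that $R>0$, and put $u_j=\prod_{i\le j}(p_iq_i)^{-1}$. The expected number of transitions from $j$ to $j-1$ is

$$p_1\cdots p_{j-1}\,\frac{p_jq_j}{1-p_jq_j}\ \ge\ \frac1{u_j-u_{j-1}} .$$

By Cauchy–Schwarz, the sum over $j$ is at least $m^2/(u_m-1)\ge m^2R$. At most half of all transitions move toward the center. So the values of $R$ over all corridors sum to at most $H/(2m^2)=1$.

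All visited goals but one are followed by a return to the center. Hence the killed walk visits at most $2$ distinct goals in expectation. It survives $H-1$ transitions with probability at least $1/e$, independently of its path. So the number $N$ of distinct goals in an ordinary episode satisfies $\mathbb EN\le2e$. Therefore

$$\mathrm{Ent}\le\mathbb E\ln(1+N)\le\ln(1+2e)<2 .$$

The bound extends to mixtures by linearity. ∎

## G Proof of Theorem 4.2

In Group Steiner Tree, we are given a graph with edge costs, a root, and $K$ vertex sets called groups. The task is to find a cheapest rooted tree that meets every group. We use two published results.

- **Halperin and Krauthgamer (2003).** For each $\delta>0$, approximating Group Steiner Tree within $\log^{2-\delta}K$ is NP-hard under randomized quasi-polynomial reductions.
- **Petrank (1994).** There is $c_1>0$ such that the following is NP-hard. Given triples on $3q$ elements, distinguish the case where $q$ of them are disjoint from the case where at most $(1-c_1)q$ are.

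**The reduction.** Take a Group Steiner instance with $n$ vertices and positive optimum. By trying all powers of two, we may assume that we know a number $\Delta$ between the optimum and twice the optimum. Replace each edge cost $c_e$ by $\lfloor nc_e/\Delta\rfloor$.

Let the goals be the groups not yet covered, together with a dummy group consisting of the root. Let $k$ be their number. For any $H\ge k$, define a deterministic MDP as follows.

- A state at time $t<k$ records a vertex, a group containing it, and the rounded distance traveled so far. Its goal is that group.
- The episode starts at the root with the dummy group.
- An action chooses the next vertex and group, and travels there along a shortest path. An action that would take the total distance above $2n$ leaves the record unchanged.
- States at times $t\ge k$ are not goal states.

Walking around an optimal tree gives an episode that visits each of the $k$ goals exactly once. Conversely, every episode gives a walk of rounded length at most $2n$. A spanning tree of this walk has true cost at most $3\Delta$.

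Suppose that, for some $a\in(0,1)$ and all large $k$, we can sample in polynomial time an episode with $\Omega(k/\ln^ak)$ distinct goals in expectation. Repeat this on the uncovered groups. After $O(\ln^{1+a}K)$ rounds, with probability at least $2/3$, only a constant number of groups remain. Connect those by shortest paths. This is an $O(\ln^{1+a}K)$-approximation, contrary to our assumption. For Parts 1 and 2 it therefore suffices to construct such a sampler.

**Part 1.** Choose $c>0$ such that $\kappa(x)\le(1-c)^3$ for all small $x$. Let $D=\lceil\sqrt{\ln k}\,\rceil$ and $x=1/(kD^3)$. For large $k$ we have $x\ln(1/x)\le1/k$, so $\ell(1/k)\le(1-c)^3\ell(x)$. Hence some $H\in\{kD,kD^2,kD^3\}$ satisfies

$$\ell(D/H)\le(1-c)\,\ell(1/H). \tag{10}$$

For this $H$, visiting every goal once has value $V=(k/H)\,\ell(1/H)\ge\ell(1/k)/D^3$. Starting from $1/k$, the bound on $\kappa$ can be iterated $\Omega(\ln k/\ln\ln k)$ times. This gives $\ell(1/k)\ge\exp\Omega(\ln k/\ln\ln k)$, so $V\ge1$ for large $k$. A scheme run with $\varepsilon=c/4$ therefore returns $\sigma$ with $U_\psi(\sigma)\ge(1-c/2)V$.

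Let $N$ be the number of steps spent at goals that the episode visits fewer than $D$ times. By (10),

$$\sum_g\psi(\hat d(g))\le V\Big(1-c+\frac{cN}{k}\Big).$$

Thus $\mathbb EN\ge k/2$, and the expected number of distinct goals is at least $k/(2D)$. Try all three horizons and keep the episode with the most distinct goals. This is the required sampler, with $a=1/2$.

**Part 2.** We may assume $a>0$. Take $H=k$, so that $\mathrm{OPT}=\ln k$. The entropy of an episode is at most the logarithm of its number of distinct goals. By Jensen's inequality, the expected number of distinct goals is at least

$$e^{\mathrm{Ent}(\sigma)}\ \ge\ e^{-c}\,\frac{k}{(1+\ln k)^a}.$$

This is again the required sampler.

**Part 3.** Given triples on $3q$ elements, let the elements be goals and add a separate goal for the start state. An episode chooses a triple $q$ times, and each time visits its three elements. So $H=3q+1$.

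If $q$ disjoint triples exist, then $\mathrm{OPT}=\ln H$. In the other case, take any episode and discard each chosen triple that repeats an earlier element. The remaining triples are disjoint, so at least $c_1q$ visits are repeats. The entropy of every episode is then at most $\ln(H-c_1q)\le\ln H-c_1/4$.

Run a scheme with $\varepsilon=c_1/(8(1+\ln H))$ and sample one episode. In the first case, the expected shortfall from $\ln H$ is at most $c_1/8$. By Markov's inequality, the shortfall is below $c_1/4$ with probability at least $1/2$. In the second case this never happens.

A scheme with running time $2^{2^{o(1/\varepsilon)}}\mathrm{poly}(\text{input})$ would thus distinguish the two cases in time $2^{H^{o(1)}}$. Petrank's reduction is polynomial, so 3-SAT on $n$ variables would have a randomized algorithm running in time $2^{n^{o(1)}}$. This contradicts the hypothesis. ∎
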